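# A one-separation proof of robust Pareto optimality conditions for uncertain convex quadratic multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a convex quadratic multiobjective problem in which the linear and constant terms of the objectives and constraints depend affinely on parameters lying in nonempty compact spectrahedra. Chuong et al. (2022) proved that a system of linear matrix inequalities is sufficient for robust weak Pareto optimality, and for robust Pareto optimality if all weights are positive. They also proved that it is necessary when the characteristic cone of the constraints is closed. We give a short proof of this theorem under the same hypotheses. Necessity follows from a single separation of a compact set from a closed convex cone, with no alternative theorem, minimax theorem, or calculus of conjugates or subdifferentials. The same tools recover their semidefinite programming theorem when the matrix inequalities defining the uncertainty sets are strictly feasible. That result does not need closedness of the cone.

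**Keywords** Robust multiobjective optimization · Linear matrix inequality · Characteristic cone · Separation · Semidefinite programming

**Mathematics Subject Classification** 90C29 · 90C46 · 90C22 · 90C34

## 1 Introduction

A multiobjective program asks for decisions that balance several competing criteria, and its data are seldom known exactly. In the minmax robust approach (Ben-Tal et al., 2009; Kuroiwa and Lee, 2012; Ehrgott et al., 2014), every objective is replaced by its worst case and every constraint is imposed in all scenarios. The resulting program has nonsmooth objectives and infinitely many constraints, so optimality tests of finite size are valuable.

Chuong (2018) obtained such tests for SOS-convex polynomial programs with uncertain constraints, using the Slater condition for necessity. Chuong et al. (2022) treated convex quadratic programs with spectrahedral uncertainty in both the objectives and the constraints. Their main result, Theorem 3.1, characterizes robust weak Pareto solutions by linear matrix inequalities whenever the *characteristic cone* $K$ is closed. Its necessity proof uses four results in succession:

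- a convex alternative theorem (Rockafellar, 1970, Theorem 21.1);
- the minimax theorem of Sion (1958);
- the formula for the epigraph of the conjugate of a sum;
- the identity $\operatorname{epi}\delta_C^*=\operatorname{cl}K$, where $\delta_C$ is the indicator function of the feasible set (Jeyakumar, 2003).

The first two also underlie the recent two-stage extension by Jiang et al. (2026), whose necessary conditions assume the Slater condition.

Semi-infinite programming offers two other routes. Dinh et al. (2006) and Dinh et al. (2023) derived multiplier rules from Farkas lemmas for systems with a closed characteristic cone. Goberna and Kanzi (2017) separated the subgradients of the objectives from those of the active constraints, under an Abadie-type condition. Both routes need further tools to reach the theorem above, as Remark 3.2 explains.

In this paper we replace the four results by one separation. We view $K$ as a cone of affine functions and separate it from the tangent functions, at the candidate point, of all objectives in all scenarios. Either a convex combination of these tangents cancels an element of $K$, which gives the multipliers, or the separating functional gives a feasible point that improves every objective. The sufficiency proof is also shortened, since one inequality replaces the case analysis of zero multipliers. We know of no earlier proof of the theorem along these lines.

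Several ingredients are classical. Separating a convex hull of gradients goes back to John (1948). Recording every scenario by its gradient together with its gap to the maximum is the device behind the optimality functions of Polak (1997). Describing a convex system by affine minorants is standard in semi-infinite programming (see Dinh et al., 2006). The change of variables that turns scenarios into multipliers is that of Chuong et al. (2022). What we add is the combination of these ideas through inequality (3.7) below.

Section 2 fixes the notation and the model. Section 3 proves the optimality theorem. Section 4 treats the semidefinite programming (SDP) reformulation under strict feasibility, and Sect. 5 concludes.

## 2 Preliminaries and the robust multiobjective model

We write $S^n$ for the symmetric $n\times n$ matrices, and $A\succeq0$ (resp., $A\succ0$) if $A$ is positive semidefinite (resp., definite). For a set $\Gamma$, the symbols $\operatorname{cl}\Gamma$, $\operatorname{conv}\Gamma$ and $\operatorname{coneco}\Gamma$ denote its closure, its convex hull and the set of its finite nonnegative combinations. For $\varphi:\mathbb R^n\to\mathbb R$, the epigraph of the conjugate function is, by definition,

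$$\operatorname{epi}\varphi^*=\{(a,b)\in\mathbb R^n\times\mathbb R\mid a^Tx-b\le\varphi(x)\ \text{for all }x\in\mathbb R^n\}.\tag{2.1}$$

Our only separation tool is the following textbook fact (cf. Rockafellar, 1970, Theorem 17.2 and Corollary 11.4.2).

**(S)** *Let $\Gamma$ be a nonempty compact set and $N$ a nonempty closed convex cone in a Euclidean space. If $0\notin\operatorname{conv}\Gamma+N$, then some linear functional $\Phi$ satisfies $\Phi\le-1$ on $\Gamma$ and $\Phi\le0$ on $N$.*

Indeed, $\operatorname{conv}\Gamma$ is compact, so the convex set $\operatorname{conv}\Gamma+N$ is closed. If $z$ is its point of least norm, then $\Phi:=-\langle z,\cdot\rangle/\|z\|^2$ is at most $-1$ on this set. As $N$ is a cone, both inequalities follow.

The *uncertain* problem is

$$\min_{x\in\mathbb R^n}\big\{\big(f_1(x,u^1),\dots,f_p(x,u^p)\big)\ \big|\ g_l(x,v^l)\le0,\ l=1,\dots,k\big\},\tag{UP}$$

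with $u^r\in\Omega_r$ and $v^l\in\Theta_l$. The indices $r,l,i,j$ always run from $1$ to $p,k,m,s$, respectively. The uncertainty sets are the spectrahedra

$$\Omega_r:=\Big\{u\in\mathbb R^m\ \Big|\ A^r+\sum_iu_iA_i^r\succeq0\Big\},\qquad \Theta_l:=\Big\{v\in\mathbb R^s\ \Big|\ B^l+\sum_jv_jB_j^l\succeq0\Big\},$$

defined by symmetric matrices and *assumed throughout to be nonempty and compact*. The functions are

$$f_r(x,u):=f_r^0(x)+\sum_iu_if_r^i(x),\qquad g_l(x,v):=g_l^0(x)+\sum_jv_jg_l^j(x),$$

where $Q^r\succeq0$, $M^l\succeq0$ and

$$\begin{aligned}f_r^0(x)&:=x^TQ^rx+(\xi^r)^Tx+\beta^r,& f_r^i(x)&:=(\xi_i^r)^Tx+\beta_i^r,\\ g_l^0(x)&:=x^TM^lx+(\theta^l)^Tx+\gamma^l,& g_l^j(x)&:=(\theta_j^l)^Tx+\gamma_j^l.\end{aligned}$$

Put $F_r(x):=\max_{u\in\Omega_r}f_r(x,u)$ and $G_l(x):=\max_{v\in\Theta_l}g_l(x,v)$. The *robust* counterpart of (UP) is

$$\min_{x\in C}\big(F_1(x),\dots,F_p(x)\big),\qquad C:=\{x\in\mathbb R^n\mid G_l(x)\le0\text{ for all }l\},\tag{RP}$$

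and its characteristic cone is

$$K:=\operatorname{coneco}\Big(\{(0_n,1)\}\cup\bigcup_l\bigcup_{v\in\Theta_l}\operatorname{epi}g_l^*(\cdot,v)\Big).$$

**Definition 2.1** Let $\bar x\in C$.

(i) The point $\bar x$ is a *robust Pareto solution* of (UP) if no $x\in C$ satisfies $F_r(x)\le F_r(\bar x)$ for all $r$ with at least one strict inequality.

(ii) It is a *robust weak Pareto solution* of (UP) if no $x\in C$ satisfies $F_r(x)<F_r(\bar x)$ for all $r$.

## 3 Conditions for robust optimality

This section proves the main theorem of Chuong et al. (2022, Theorem 3.1). By *multipliers* we mean a vector $\alpha\in\mathbb R^p_+\setminus\{0\}$ together with numbers $\lambda_l\ge0$ and $\alpha_r^i,\lambda_l^j\in\mathbb R$. Given multipliers and a point $\bar x$, set

$$\begin{aligned}P&:=\sum_r\alpha_rQ^r+\sum_l\lambda_lM^l,\\ \zeta&:=\sum_r\Big(\alpha_r\xi^r+\sum_i\alpha_r^i\xi_i^r\Big)+\sum_l\Big(\lambda_l\theta^l+\sum_j\lambda_l^j\theta_j^l\Big),\\ \rho&:=\sum_r\Big(\alpha_r\beta^r+\sum_i\alpha_r^i\beta_i^r\Big)+\sum_l\Big(\lambda_l\gamma^l+\sum_j\lambda_l^j\gamma_j^l\Big)-\sum_r\alpha_rF_r(\bar x).\end{aligned}$$

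**Theorem 3.1** *Let $\bar x\in C$.*

(i) **(Necessity)** *If $K$ is closed and $\bar x$ is a robust weak Pareto solution of (UP), then there are multipliers such that*

$$\begin{pmatrix}P&\frac12\zeta\\ \frac12\zeta^T&\rho\end{pmatrix}\succeq0,\tag{3.1}$$

$$\alpha_rA^r+\sum_i\alpha_r^iA_i^r\succeq0\ \text{ for all }r,\qquad\lambda_lB^l+\sum_j\lambda_l^jB_j^l\succeq0\ \text{ for all }l.\tag{3.2}$$

(ii) **(Sufficiency, weak Pareto case)** *If some multipliers satisfy (3.1) and (3.2), then $\bar x$ is a robust weak Pareto solution of (UP).*

(iii) **(Sufficiency, Pareto case)** *If some multipliers with $\alpha\in\operatorname{int}\mathbb R^p_+$ satisfy (3.1) and (3.2), then $\bar x$ is a robust Pareto solution of (UP).*

*Proof* Let $L(x):=x^TPx+\zeta^Tx+\rho$, that is,

$$L=\sum_r\Big(\alpha_r\big(f_r^0-F_r(\bar x)\big)+\sum_i\alpha_r^if_r^i\Big)+\sum_l\Big(\lambda_lg_l^0+\sum_j\lambda_l^jg_l^j\Big).\tag{3.3}$$

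For $t\ne0$, the quadratic form of the matrix in (3.1) takes the value $t^2L(x/t)$ at $(x,t)$. By continuity, (3.1) therefore says exactly that $L\ge0$ on $\mathbb R^n$.

(i) **(Affine functions)** Identify $(a,b)\in\mathbb R^{n+1}$ with the affine function $x\mapsto a^Tx-b$. By (2.1), $K$ is generated by the constant $-1$ and the affine minorants of the functions $g_l(\cdot,v)$, $v\in\Theta_l$. Hence

$$x\in C\iff h(x)\le0\ \text{ for all }h\in\operatorname{cl}K.\tag{3.4}$$

For "$\Rightarrow$", note that every generator is nonpositive on $C$. For "$\Leftarrow$", take $h$ to be the tangent of the convex function $g_l(\cdot,v)$ at $x$.

For $u\in\Omega_r$, let $\tau_{r,u}$ be the tangent of $f_r(\cdot,u)-F_r(\bar x)$ at $\bar x$. Thus

$$f_r(x,u)-F_r(\bar x)=\tau_{r,u}(x)+(x-\bar x)^TQ^r(x-\bar x),\qquad\tau_{r,u}(\bar x)\le0.\tag{3.5}$$

The set $T$ of all the $\tau_{r,u}$ is compact, because each $\Omega_r$ is compact and $\tau_{r,u}$ depends continuously on $u$.

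**(Separation)** We claim that, whether or not $K$ is closed,

$$0\in\operatorname{conv}T+\operatorname{cl}K.\tag{3.6}$$

Otherwise (S) gives a linear functional $\Phi$ with $\Phi\le-1$ on $T$ and $\Phi\le0$ on $\operatorname{cl}K$. An affine function is determined by its gradient and its value at $\bar x$, so $\Phi(h)=d^T\nabla h+\omega h(\bar x)$ for some $d\in\mathbb R^n$ and $\omega\in\mathbb R$. Choose $t>0$ so small that $t\omega\le1$ and $t\,d^TQ^rd<1$ for all $r$.

By (3.4) and (3.5), every $h\in T\cup\operatorname{cl}K$ has $h(\bar x)\le0$. Therefore

$$h(\bar x+td)=t\Phi(h)+(1-t\omega)h(\bar x)\le t\Phi(h).\tag{3.7}$$

Applied to $h\in\operatorname{cl}K$, this gives $\bar x+td\in C$ by (3.4). Applied to $h\in T$, it gives, by (3.5),

$$F_r(\bar x+td)-F_r(\bar x)\le-t+t^2d^TQ^rd<0\quad\text{for all }r.$$

This contradicts the weak Pareto optimality of $\bar x$, and (3.6) follows.

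**(Multipliers)** Since $K$ is closed, (3.6) writes $0$ as a convex combination of tangents $\tau_{r,u}$ plus a nonnegative combination of generators of $K$. Replace each tangent and each affine minorant by the function it minorizes, and discard the multiple of $-1$. This can only increase the sum, so

$$\sum_r\sum_{u\in\Omega_r}a_{r,u}\big(f_r(\cdot,u)-F_r(\bar x)\big)+\sum_l\sum_{v\in\Theta_l}b_{l,v}\,g_l(\cdot,v)\ge0\quad\text{on }\mathbb R^n.\tag{3.8}$$

Here the coefficients are nonnegative, only finitely many are nonzero, and the $a_{r,u}$ sum to $1$. Put

$$(\alpha_r,\alpha_r^1,\dots,\alpha_r^m):=\sum_ua_{r,u}(1,u),\qquad(\lambda_l,\lambda_l^1,\dots,\lambda_l^s):=\sum_vb_{l,v}(1,v).$$

These are multipliers, with $\sum_r\alpha_r=1$. The left side of (3.8) is then $L$, so (3.1) holds. Each matrix in (3.2) is a nonnegative combination of positive semidefinite matrices, so (3.2) holds.

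(ii) and (iii). For any nonempty compact spectrahedron $\Omega=\{u\mid A+\sum_iu_iA_i\succeq0\}$ and any vector $c$,

$$a\ge0,\quad aA+\sum_iy_iA_i\succeq0\quad\Longrightarrow\quad c^Ty\le a\max_{u\in\Omega}c^Tu.\tag{3.9}$$

Indeed, let $u^*$ attain the maximum. Adding the two matrix inequalities shows that $(y+u^*)/(a+1)\in\Omega$. Hence $c^T(y+u^*)\le(a+1)c^Tu^*$, which is (3.9).

Now fix $x\in C$. In view of (3.2), we may apply (3.9) to $\Omega_r$ with $c=(f_r^i(x))_i$ and to $\Theta_l$ with $c=(g_l^j(x))_j$. Together with (3.1) and (3.3), this yields

$$0\le L(x)\le\sum_r\alpha_r\big(F_r(x)-F_r(\bar x)\big)+\sum_l\lambda_lG_l(x)\le\sum_r\alpha_r\big(F_r(x)-F_r(\bar x)\big).$$

So $\bar x$ minimizes $\sum_r\alpha_rF_r$ over $C$. Since $\alpha\in\mathbb R^p_+\setminus\{0\}$, no point of $C$ strictly improves every objective, which proves (ii). If all $\alpha_r$ are positive, no point of $C$ improves one objective without worsening another, which proves (iii). $\square$

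**Remark 3.2 (Comparison with the other routes)** In Chuong et al. (2022), the weights, the objective scenarios and the constraint multipliers come from successive duality arguments. Here they are all coefficients of the single relation (3.6).

One could instead apply the Farkas lemma of Dinh et al. (2023, Lemma 4.4 and Theorem 4.2) to $\max_r(F_r-F_r(\bar x))$. That lemma rests on the conjugate sum formula and on $\operatorname{epi}\delta_C^*=\operatorname{cl}K$. A minimax theorem, or the subdifferential formula for a maximum, is then still needed to produce the weights and the objective scenarios.

The argument closest to ours is that of Goberna and Kanzi (2017, Theorem 2), which separates subgradients in $\mathbb R^n$. It uses directional derivatives and a limit passage from feasible to tangent directions. To apply it here, one must also derive its two qualification conditions from the closedness of $K$ and compute $\partial F_r(\bar x)$. These steps disappear when the value at $\bar x$ is kept as an extra coordinate, because (3.7) makes $d$ itself a feasible direction.

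The next example shows the effect of that coordinate.

**Example 3.3 (Tangent and feasible directions)** Minimize $x_2$ over $x\in\mathbb R^2$ subject to $v^Tx-1\le0$ for all $\|v\|\le1$. Then $C$ is the unit disk and $K=\{(a,b)\mid\|a\|\le b\}$. Consider the nonoptimal point $\bar x=(1,0)$.

The vector $d=(0,-1)$ separates the objective gradient $(0,1)$ from the active constraint gradient $(1,0)$, in the sense that its inner products with them are $-1$ and $0$. Yet $\bar x+td\notin C$ for every $t>0$.

By contrast, the functional $\Phi$ in the proof must satisfy $d_2\le-1$ and $\|d+\omega\bar x\|\le\omega$. These inequalities force $\omega>0$ and $\bar x+d/\omega\in C$. For instance, $d=(-1,-1)$ and $\omega=1$ lead to the feasible point $(0,-1)$.

## 4 Computing robust Pareto solutions by semidefinite programming

We now apply the same tools to the second theorem of Chuong et al. (2022, Theorem 4.1). For $\alpha\in\mathbb R^p_+\setminus\{0\}$, the weighted-sum problem is

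$$\inf_{x\in C}\ \sum_r\alpha_rF_r(x).\tag{RP$_\alpha$}$$

Their SDP reformulation has variables $w\in\mathbb R^n$, $W\in S^n$, $\lambda^r,t^l\in\mathbb R$ and symmetric matrices $\tilde Z^r,Z^l$. It reads as follows, with the constraints imposed for all $r,l,i,j$:

$$\begin{aligned}\inf\quad&\sum_r\alpha_r\big(\lambda^r+\operatorname{Tr}(\tilde Z^rA^r)\big)\\ \text{s.t.}\quad&\begin{pmatrix}1&w^T\\w&W\end{pmatrix}\succeq0,\quad\tilde Z^r\succeq0,\quad Z^l\succeq0,\quad t^l+\operatorname{Tr}(Z^lB^l)\le0,\\&\lambda^r=\operatorname{Tr}(WQ^r)+(\xi^r)^Tw+\beta^r,\quad\operatorname{Tr}(\tilde Z^rA_i^r)=-f_r^i(w),\\&t^l=\operatorname{Tr}(WM^l)+(\theta^l)^Tw+\gamma^l,\quad\operatorname{Tr}(Z^lB_j^l)=-g_l^j(w).\end{aligned}\tag{RP$^*_\alpha$}$$

**Theorem 4.1** *Suppose that there are $\tilde u^r\in\mathbb R^m$ and $\tilde v^l\in\mathbb R^s$ with*

$$A^r+\sum_i\tilde u_i^rA_i^r\succ0\ \text{ for all }r,\qquad B^l+\sum_j\tilde v_j^lB_j^l\succ0\ \text{ for all }l.\tag{4.1}$$

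(i) *If $\bar x$ is a robust weak Pareto solution of (UP), then for some $\alpha\in\mathbb R^p_+\setminus\{0\}$ the problem $(\mathrm{RP}^*_\alpha)$ has an optimal solution with $w=\bar x$, $W=\bar x\bar x^T$, $\lambda^r=f_r^0(\bar x)$ and $t^l=g_l^0(\bar x)$.*

(ii) *If $\alpha\in\mathbb R^p_+\setminus\{0\}$, then the component $w$ of any optimal solution of $(\mathrm{RP}^*_\alpha)$ is a robust weak Pareto solution of (UP).*

(iii) *If $\alpha\in\operatorname{int}\mathbb R^p_+$, then the component $w$ of any optimal solution of $(\mathrm{RP}^*_\alpha)$ is a robust Pareto solution of (UP).*

*Proof* **(Dualizing a worst case)** Let $\Omega$ and $c$ be as in (3.9), and suppose that $\tilde A:=A+\sum_i\tilde u_iA_i\succ0$ for some $\tilde u$. Then

$$\mu:=\max_{u\in\Omega}c^Tu=\min\{\operatorname{Tr}(ZA)\mid Z\succeq0,\ \operatorname{Tr}(ZA_i)=-c_i\text{ for all }i\}.\tag{4.2}$$

This is SDP strong duality (cf. Ben-Tal and Nemirovski, 2001). We include the standard argument, which needs only (S) and (3.9).

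For $u\in\Omega$ and any $Z$ admissible in (4.2), we have $0\le\operatorname{Tr}\big(Z(A+\sum_iu_iA_i)\big)=\operatorname{Tr}(ZA)-c^Tu$. It remains to show that $(\mu,-c)$ lies in the convex cone

$$N:=\big\{\big(\operatorname{Tr}(ZA)+\eta,\operatorname{Tr}(ZA_1),\dots,\operatorname{Tr}(ZA_m)\big)\ \big|\ Z\succeq0,\ \eta\ge0\big\}.$$

The inner product of such a point with $(1,\tilde u)$ is $\operatorname{Tr}(Z\tilde A)+\eta$. Convergent sequences in $N$ therefore come from bounded sequences of pairs $(Z,\eta)$, and so $N$ is closed. If $(\mu,-c)\notin N$, apply (S) with $\Gamma=\{(-\mu,c)\}$ and write $\Phi=-\langle(a,y),\cdot\rangle$. This gives $a\ge0$, $aA+\sum_iy_iA_i\succeq0$ and $c^Ty-a\mu\ge1$, contradicting (3.9).

**(Exactness)** At a feasible point of $(\mathrm{RP}^*_\alpha)$, the Schur complement gives $W\succeq ww^T$. Hence $\lambda^r\ge f_r^0(w)$ and $t^l\ge g_l^0(w)$, and (4.2) yields

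$$F_r(w)\le\lambda^r+\operatorname{Tr}(\tilde Z^rA^r),\qquad G_l(w)\le t^l+\operatorname{Tr}(Z^lB^l)\le0.$$

So $w\in C$, and the objective value is at least $\sum_r\alpha_rF_r(w)$.

Conversely, given $w\in C$, take $W=ww^T$, $\lambda^r=f_r^0(w)$, $t^l=g_l^0(w)$, and let $\tilde Z^r,Z^l$ be the corresponding minimizers in (4.2). This point is feasible and has objective value exactly $\sum_r\alpha_rF_r(w)$. Consequently, the solutions of $(\mathrm{RP}_\alpha)$ are precisely the components $w$ of the solutions of $(\mathrm{RP}^*_\alpha)$, and each extends to a solution in the way just described.

(i) By (3.6), some convex combination $\tau=\sum_{r,u}a_{r,u}\tau_{r,u}$ lies in $-\operatorname{cl}K$. Put $\alpha_r:=\sum_ua_{r,u}$. For $x\in C$, (3.4) and (3.5) give

$$0\le\tau(x)\le\sum_r\alpha_r\big(F_r(x)-F_r(\bar x)\big).$$

Thus $\bar x$ solves $(\mathrm{RP}_\alpha)$, and exactness gives the assertion.

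(ii) and (iii). By exactness, $w$ minimizes $\sum_r\alpha_rF_r$ over $C$. The conclusions follow as at the end of the proof of Theorem 3.1. $\square$

**Remark 4.2** The original statement also assumes that $K$ is closed and, in (ii) and (iii), that $(\mathrm{RP}_\alpha)$ has a solution. Neither assumption is used above. In Theorem 3.1(i), on the other hand, closedness cannot simply be dropped (Chuong et al., 2022, Example 3.3).

## 5 Concluding remarks and perspectives

For convex quadratic problems with affine uncertainty over nonempty compact spectrahedra, the necessary conditions of Chuong et al. (2022) follow from one separation, and the sufficient conditions from the elementary inequality (3.9). Closedness of $K$ enters only when the multipliers are read off from (3.6). Under the strict feasibility condition (4.1), the same tools show that the SDP reformulation is exact.

The separation step uses the quadratic form of the objectives only through the remainder in (3.5). It may therefore also shorten the proofs for polynomial and two-stage models, which we have not treated here.

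## References

Ben-Tal, A., El Ghaoui, L., & Nemirovski, A. (2009). *Robust optimization*. Princeton University Press.

Ben-Tal, A., & Nemirovski, A. (2001). *Lectures on modern convex optimization*. SIAM.

Chuong, T. D. (2018). Linear matrix inequality conditions and duality for a class of robust multiobjective convex polynomial programs. *SIAM Journal on Optimization*, 28, 2466–2488.

Chuong, T. D., Mak-Hau, V. H., Yearwood, J., Dazeley, R., Nguyen, M.-T., & Cao, T. (2022). Robust Pareto solutions for convex quadratic multiobjective optimization problems under data uncertainty. *Annals of Operations Research*, 319, 1533–1564.

Dinh, N., Goberna, M. A., & López, M. A. (2006). From linear to convex systems: Consistency, Farkas' lemma and applications. *Journal of Convex Analysis*, 13, 113–133.

Dinh, N., Goberna, M. A., & Volle, M. (2023). Around a Farkas type lemma. arXiv:2305.18749.

Ehrgott, M., Ide, J., & Schöbel, A. (2014). Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research*, 239, 17–31.

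Goberna, M. A., & Kanzi, N. (2017). Optimality conditions in convex multiobjective SIP. *Mathematical Programming*, 164, 167–191. Theorem numbers refer to arXiv:1608.03115.

Jeyakumar, V. (2003). Characterizing set containments involving infinite convex constraints and reverse-convex constraints. *SIAM Journal on Optimization*, 13, 947–959.

Jiang, Y., Hong, Z., & Yang, C. (2026). Optimality and exact moment-SDP formulations for robust two-stage convex polynomial multiobjective optimization. arXiv:2610.39383.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and essays presented to R. Courant on his 60th birthday* (pp. 187–204). Interscience.

Kuroiwa, D., & Lee, G. M. (2012). On robust multiobjective optimization. *Vietnam Journal of Mathematics*, 40, 305–317.

Polak, E. (1997). *Optimization: Algorithms and consistent approximations*. Springer.

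Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.
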